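# Instance-Optimal Online Causal Discovery in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov equivalent causal graphs can be told apart only by interventions, and interventional samples are costly. Elahi, Wei, Kocaoglu and Ghasemi (2024) showed that identifying a discrete causal graph with error probability $\delta$ takes asymptotically $\log(1/\delta)/c$ samples, where $c$ depends on the instance. Their optimal algorithm enumerates the equivalence class, and their faster variant gives up the constant $c$. We remove this trade-off. Our algorithm attains $c$ with $O(nN\log N+K)$ operations per sample, for $n$ variables, $N$ entries in the probability tables and $K$ available interventions. For every $\delta$, it uses $(L+O(\sqrt{\Lambda L}+\Lambda))/c$ samples in expectation, where $L=\log(1/\delta)$ and $\Lambda$ is polynomial in the input size. The algorithm remains polynomial and asymptotically optimal when the observational distribution is unknown. We also show that the constant of the earlier fast variant can be worse than $c$ by an arbitrary factor.

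## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class. The remaining edges have to be oriented by experiments. Much of the theory of intervention design counts experiments and assumes that each reveals its distribution exactly (Shanmugam et al., 2015; Squires et al., 2020). Greenewald et al. (2019) count samples instead, in the case of trees.

Elahi et al. (2024) count samples for general discrete models with a known observational distribution. Their main theorem concerns two track-and-stop algorithms. For the exact version, $\log(1/\delta)/\mathbb E[\tau_\delta]$ tends to the optimal constant $c(\mathcal D^*)$ as $\delta\to0$, where $\tau_\delta$ is the number of samples. This version scans the whole equivalence class, which can contain $n!$ DAGs. The practical version learns the cut at each intervention target separately. It scans up to $2^{kd}$ orientations per target, for target size $k$ and maximum degree $d$, and attains a constant $\underline c(\mathcal D^*)\le c(\mathcal D^*)$.

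To our knowledge, the gap between these two versions has remained open. Zhou et al. (2024) prove finite-sample bounds, but also work one cut at a time. Xu and Zhang (2026) treat linear Gaussian models without prior observational data. They use optimization oracles and match their lower bound up to an instance-dependent factor. General methods for active hypothesis testing attain the optimal constant (Chernoff, 1959; Nitinawarat et al., 2013), also with finite-sample bounds (Lin et al., 2026), but they operate on a list of all hypotheses. Table 1 summarizes these results.

| Reference | Optimal constant | Computation per sample | Bound at fixed $\delta$ | Needs observational distribution |
|---|---|---|---|---|
| Elahi et al. (2024), exact | yes | scans the class | no | yes |
| Elahi et al. (2024), practical | no | scans cut orientations | no | yes |
| Zhou et al. (2024) | no | scans cut orientations | yes | yes |
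| Lin et al. (2026), applied to this problem | yes | scans the class | yes | yes |
| Xu and Zhang (2026), Gaussian | up to a factor | optimization oracles | no | no |
| This paper | yes | polynomial | yes | no |

*Table 1: Guarantees for causal discovery from finitely many interventional samples.*

Our algorithm keeps the most likely DAG as a leader and draws a random challenger. It rewards each intervention by the observed log-likelihood ratio of the two. It never evaluates a divergence between interventional distributions, and it accesses the equivalence class only through a dynamic program.

The design builds on several earlier ideas. The view of pure exploration as a game, with one learner per candidate answer, is due to Degenne et al. (2019). Li et al. (2023), following Russo (2016), draw challengers from a tempered posterior in linear bandits, and Kartik et al. (2019) use tempered likelihoods in active testing. Interventions are chosen by Exp3 (Auer et al., 2002). Tzeng et al. (2023) combine optimality with polynomial time in the different setting of combinatorial semi-bandits.

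Our contributions are the following.

- We attain $c(\mathcal D^*)$ in polynomial time per sample, for every equivalence class and every list of interventions (Theorem 2).
- We bound the expected number of samples at every confidence level. The bound depends only logarithmically on the size of the class.
- We drop the assumption that the observational distribution is known and attain the optimal constant of the resulting problem, again in polynomial time.
- We give instances on which $c/\underline c$ is unbounded and our $\delta$-independent term is necessary up to a logarithmic factor (Proposition 1).

## 2 Problem Formulation

Let $\mathbf V$ be a set of $n$ variables, with no latent confounders. Each variable has a finite domain with at least two values, and $\omega(\mathbf A)$ is the joint domain of $\mathbf A\subseteq\mathbf V$. The equivalence class $[\mathcal C]$ is represented by its completed partially directed acyclic graph (CPDAG) $\mathcal C$. Its size $H$ is at most $n!$, and we assume $H\ge2$. Logarithms are natural.

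Let $\mathcal P$ be the set of strictly positive distributions that are Markov to the DAGs of $[\mathcal C]$. For $\mathcal D\in[\mathcal C]$ and $Q\in\mathcal P$, the intervention $do(\mathbf S=s)$ produces the distribution

$$Q^{\mathcal D}_s(x)=\prod_{v\notin\mathbf S}Q(x_v\mid x_{\mathsf{Pa}_{\mathcal D}(v)})=\frac{Q(x)}{\prod_{v\in\mathbf S}Q(x_v\mid x_{\mathsf{Pa}_{\mathcal D}(v)})},\qquad x_{\mathbf S}=s. \tag{1}$$

**Assumption 1.** The learner knows the CPDAG $\mathcal C$ of the true DAG $\mathcal D^*$. The observational distribution $P$ belongs to $\mathcal P$.

Positivity ensures that $P$ and $\mathcal D$ determine (1). The action space $\mathcal I$ is any list of $K$ interventions, each on at most $k$ variables. Elahi et al. take all assignments to the sets of a graph separating system, which is a family of targets that cuts every undirected edge.

We measure the size of the model by

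$$N=\max_{\mathcal D\in[\mathcal C]}\sum_{v}\big|\omega(\{v\}\cup\mathsf{Pa}_{\mathcal D}(v))\big|.$$

Equivalent DAGs have the same number of free parameters (Chickering, 1995). Hence the probability tables of any DAG in the class have between $N/2$ and $N$ entries. Note that $n\ge2$ and $N\ge6$. In running times, arithmetic operations, $\exp$, $\log$ and uniform random draws have unit cost.

**Access to observational data.** A parameter $m\in\{0,1,2,\dots,\infty\}$ describes what the learner knows about $P$.

- If $m=\infty$, the learner is given the tables of $P$ for some DAG $\mathcal D_0\in[\mathcal C]$. This is the setting of Elahi et al. Put $\mathcal P_m=\{P\}$, $b=1$ and $\mu_s^{\mathcal D,Q}=Q_s^{\mathcal D}$.
- If $m<\infty$, then $P$ is unknown, and each interventional sample comes with $m$ independent observational samples. Put $\mathcal P_m=\mathcal P$, $b=m+1$ and $\mu_s^{\mathcal D,Q}=Q_s^{\mathcal D}\otimes Q^{\otimes m}$.

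For fixed $s$, all the laws $\mu_s^{\mathcal D,Q}$ have the same support.

**Fixed confidence.** In round $t$ the learner chooses $s_t\in\mathcal I$ and observes $o_t\sim p_{s_t}$, where $p_s=\mu_s^{\mathcal D^*,P}$. After $\tau_\delta$ rounds it returns a DAG $\psi$. The goal is to minimize $\mathbb E[\tau_\delta]$ subject to the following requirement.

**Definition 1.** An algorithm is *$\delta$-correct* if $\mathbb P(\tau_\delta<\infty,\ \psi\ne\mathcal D)\le\delta$ under every model $(\mathcal D,Q)\in[\mathcal C]\times\mathcal P_m$.

## 3 Preliminaries

**Equivalence classes.** Let $\mathcal U$ be the graph on $\mathbf V$ formed by the undirected edges of $\mathcal C$. Let $\mathsf{Pa}_{\mathcal C}(v)$ be the set of parents of $v$ along directed edges. We use two standard consequences of the characterization of Andersson et al. (1997); see also Wienöbst et al. (2023).

1. $\mathcal C$ is a chain graph, and all vertices in a component of $\mathcal U$ have the same set $\mathsf{Pa}_{\mathcal C}$.
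2. The members of $[\mathcal C]$ are exactly the graphs obtained by orienting $\mathcal U$ acyclically so that the parents each vertex receives in $\mathcal U$ form a clique of $\mathcal U$.

**Decomposable scores.** A function on $[\mathcal C]$ is *decomposable* if it has the form $f(\mathcal D)=\sum_v f_v(\mathsf{Pa}_{\mathcal D}(v))$.

**Ville's inequality.** A nonnegative supermartingale with $U_0\le1$ satisfies $\mathbb P(\exists t:U_t\ge a)\le1/a$ for all $a>0$.

## 4 Algorithm Initialization

Before sampling, we build a small representation of $[\mathcal C]$ and attach probability tables to it.

### 4.1 Decomposing the Equivalence Class

Our recursion is a weighted form of root picking (He et al., 2015), organized around blocks as in Arnborg et al. (1987). Related recursions count and uniformly sample equivalent DAGs (Talvitie and Koivisto, 2019; Wienöbst et al., 2023). Bhattacharyya et al. (2024) use weighted sampling of orientations of a chordal graph to run exponential weights for distribution learning. We need a version with arbitrary parent-set weights whose size is nearly linear in $N$.

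In this subsection adjacency refers to $\mathcal U$. For $W\subseteq\mathbf V$, let $\partial W$ be the set of vertices outside $W$ that have a neighbour in $W$.

**Definition 2.** A *block* is a nonempty connected set $W$ such that $\partial W$ is a clique, possibly empty. A *move* is a pair $(W,v)$, where $W$ is a block and $v\in W$ is adjacent to all of $\partial W$. The *children* of the move are the components of $W\setminus\{v\}$. Its *parent set* is $\mathbf A(W,v)=\partial W\cup\mathsf{Pa}_{\mathcal C}(v)$.

Each child $W'$ is a block, because $\partial W'\subseteq\partial W\cup\{v\}$. Let $\mathcal O(W)$ be the set of acyclic orientations of the edges meeting $W$ in which all edges from $\partial W$ point into $W$ and the parents of each vertex of $W$ form a clique. The components of $\mathcal U$ are blocks. By fact 2, $[\mathcal C]$ is the product of their sets $\mathcal O(W)$.

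**Lemma 1.** *For a block $W$, the elements of $\mathcal O(W)$ correspond bijectively to the choices of a move $(W,v)$ and of one element of $\mathcal O(W')$ for each child $W'$. The vertex $v$ receives the parents $\partial W$, and every other vertex keeps the parents it has in its child. There are at most $N\log_2N$ moves in total, and they can be listed in time polynomial in $N$.*

*Proof.* Fix an orientation in $\mathcal O(W)$ and a vertex $v\in W$ with no parent in $W$. Let $v=w_0,\dots,w_j$ be a shortest path inside $W$ from $v$ to another vertex. Its first edge points away from $v$. A pattern $w_{i-1}\to w_i\leftarrow w_{i+1}$ would make $w_{i-1}$ and $w_{i+1}$ adjacent, contradicting minimality. So the path is directed, and $v$ is the only vertex without a parent in $W$.

Suppose $z\in\partial W$ is adjacent to $w_i$ with $i\ge1$. Then $z$ and $w_{i-1}$ are both parents of $w_i$, so they are adjacent. By induction $z$ is adjacent to $v$. Thus $(W,v)$ is a move. Every edge meeting $W$ either joins $\partial W$ to $v$ or meets exactly one child $W'$, and the orientation of the edges meeting $W'$ lies in $\mathcal O(W')$.

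Conversely, choose a move and orientations for its children, and direct the edges from $\partial W$ to $v$. No edge leaves a child or enters $\partial W$, so there is no directed cycle. All parent sets are cliques, and $v$ has no parent in $W$. The two constructions are inverse to each other.

A move is determined by the clique $F=\partial W\cup\{v\}$ and its element $v$, since $W$ is the component of $v$ after $F\setminus\{v\}$ is deleted. Fix any $\mathcal D_0\in[\mathcal C]$. If $w$ is the last vertex of $F$ in a topological order of $\mathcal D_0$, then

$$F\cup\mathsf{Pa}_{\mathcal C}(v)\subseteq\{w\}\cup\mathsf{Pa}_{\mathcal D_0}(w). \tag{2}$$

So there are at most $\sum_w2^{|\mathsf{Pa}_{\mathcal D_0}(w)|}\le N$ nonempty cliques, each of size at most $\log_2N$. They can be listed from the parent sets of $\mathcal D_0$. ∎

**Lemma 2.** *Let $f$ be decomposable, with $f_v(\mathbf A(W,v))$ given for every move, and let $\lambda>0$. In $O(nN\log N)$ operations one can*

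1. *find a maximizer $\hat{\mathcal D}$ of $f$ and the value $\max_{\mathcal D\ne\hat{\mathcal D}}f(\mathcal D)$;*
2. *draw $\mathcal D\in[\mathcal C]\setminus\{\hat{\mathcal D}\}$ with probability proportional to $e^{\lambda f(\mathcal D)}$.*

The proof is in Appendix A.1.

### 4.2 Tabulating Local Predictions

For each move, with vertex $v$ and parent set $\mathbf A$, we keep a table $\theta_t(x_v\mid x_{\mathbf A})$ for use in round $t$. By (2) it has at most $N$ entries.

If $m=\infty$, we set $\theta_t(x_v\mid x_{\mathbf A})=P(x_v\mid x_{\mathbf A})$. Appendix A.1 computes these tables in polynomial time. If $m<\infty$, we use the add-one estimate

$$\theta_t(x_v\mid x_{\mathbf A})=\frac{\#(x_v,x_{\mathbf A})+1}{\#(x_{\mathbf A})+|\omega(v)|}.$$

The counts run over the samples from rounds before $t$ in which $v$ was not intervened on.

For each DAG, define a fitted distribution, a forecast and a score by

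$$Q_t^{\mathcal D}(x)=\prod_v\theta_t(x_v\mid x_{\mathsf{Pa}_{\mathcal D}(v)}),\qquad q^{\mathcal D}_{t,s}=\mu_s^{\mathcal D,Q_t^{\mathcal D}},\qquad \ell_t(\mathcal D)=\sum_{i\le t}\log q^{\mathcal D}_{i,s_i}(o_i).$$

Then $Q_t^{\mathcal D}\in\mathcal P_m$, and $\ell_t$ is decomposable by (1). For $m=\infty$ it is the log-likelihood. For $m=0$ it is the Bayesian score of Cooper and Yoo (1999) with uniform priors.

Let $p_0$ be the smallest value of $P(x_v\mid x_{\mathsf{Pa}_{\mathcal D}(v)})$ over all $x$, $v$ and $\mathcal D\in[\mathcal C]$. For real $t\ge0$, set

$$(B_t,R_t)=\begin{cases}(B,\,0),\quad B=\max\{2,\,k\log(1/p_0)\}, & m=\infty,\\ \big(bn\log(bt+N),\ 2bN\log(bt+N)\big), & m<\infty.\end{cases}$$

In both cases $B_t\ge2$. Lemma 4 shows that $B_t$ bounds the log-likelihood ratios and that $R_t$ bounds the cost of estimating the tables.

## 5 Online Algorithm Design and Analysis

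The difficulty of an instance is measured by

$$c_m=\max_{\alpha\in\Delta(\mathcal I)}\ \inf_{\mathcal D\in[\mathcal C]\setminus\{\mathcal D^*\},\ Q\in\mathcal P_m}\ \sum_{s}\alpha_s\,\mathrm{KL}\big(p_s\,\|\,\mu_s^{\mathcal D,Q}\big), \tag{3}$$

where $\Delta(\mathcal I)$ is the probability simplex. The maximum exists by upper semicontinuity. The constant $c_\infty$ is $c(\mathcal D^*)$ of Elahi et al. The next bound is the standard change-of-measure argument (Kaufmann et al., 2016; Elahi et al., 2024).

**Theorem 1.** *If $c_m>0$, every $\delta$-correct algorithm has $\mathbb E[\tau_\delta]\ge\log(1/(4\delta))/c_m$.*

**Lemma 3.** *The sequence $c_m$ is nondecreasing and converges to $c(\mathcal D^*)$. If $c(\mathcal D^*)>0$, then $c_m>0$ for all $m\ge1$.*

Both are proved in Appendix A.2. The condition $c(\mathcal D^*)>0$ holds in the setting of Elahi et al. Their Lemma 2 states that, for faithful $P$, equality of $P_s^{\mathcal D}$ and $P_s^{\mathcal D^*}$ for all $s\in\omega(\mathbf S)$ forces the two DAGs to orient the cut at $\mathbf S$ identically. On a separating system, the uniform allocation therefore has positive value in (3).

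### 5.1 The Algorithm

Write $L=\log(1/\delta)$ and

$$\Lambda=\begin{cases}KB\log(eKH), & m=\infty,\\ Kbn\big(\log(eKH)+2bN\big), & m<\infty.\end{cases}$$

The parameters of the algorithm are

$$\varepsilon=\min\Big\{\frac14,\ 2\sqrt{\frac{\Lambda}{L}}\Big\},\qquad\lambda_t=\frac{\varepsilon}{4B_t},\qquad\eta_t=\frac{\varepsilon}{8KB_t},\qquad\beta_t=\log\frac H\delta+R_t.$$

Each DAG has a reward vector $\Gamma_{\mathcal D}\in\mathbb R^{\mathcal I}$, initially zero. The vector is stored only once that DAG has been the leader.

**Algorithm 1 (Leader–challenger causal discovery).** For $t=1,2,\dots$:

1. *Leader.* Find $\hat{\mathcal D}_t\in\arg\max_{\mathcal D}\ell_{t-1}(\mathcal D)$, breaking ties by a fixed rule.
2. *Termination.* If $\ell_{t-1}(\hat{\mathcal D}_t)-\max_{\mathcal D\ne\hat{\mathcal D}_t}\ell_{t-1}(\mathcal D)\ge\beta_{t-1}$, return $\hat{\mathcal D}_t$. In that case $\tau_\delta=t-1$.
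3. *Challenger.* Draw $\mathcal D_t'$ from $[\mathcal C]\setminus\{\hat{\mathcal D}_t\}$ with probabilities proportional to $\exp(\lambda_t\ell_{t-1}(\mathcal D))$.
4. *Intervention.* Let $w_t(s)\propto\exp(\eta_t\Gamma_{\hat{\mathcal D}_t}(s))$ and $\pi_t(s)=(1-\varepsilon)w_t(s)+\varepsilon/K$. Draw $s_t\sim\pi_t$ independently of $\mathcal D'_t$, and observe $o_t$.
5. *Update.* Increase $\Gamma_{\hat{\mathcal D}_t}(s_t)$ by
$$\frac1{\pi_t(s_t)}\log\frac{q^{\hat{\mathcal D}_t}_{t,s_t}(o_t)}{q^{\mathcal D'_t}_{t,s_t}(o_t)}.$$
Then update the local scores and the tables.

### 5.2 A Finite-Confidence Analysis

**Theorem 2.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\varrho=23\sqrt{\Lambda L}+88\Lambda$.*

*(a) Algorithm 1 is $\delta$-correct. After preprocessing in time polynomial in $N$, each round takes $O(bnN\log N+K)$ operations.*

*(b) If $P$ is known and $c(\mathcal D^*)>0$, then*
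$$\mathbb E[\tau_\delta]\le\frac{L+23\sqrt{\Lambda L}+88\Lambda}{c(\mathcal D^*)}.$$

*(c) If $m<\infty$ and $c_m>0$, then*
$$\mathbb E[\tau_\delta]\le\frac1{c_m}\left[L+4\varrho\log^2\Big(3N+\frac{3b(L+\varrho)}{c_m}\Big)\right].$$

*In cases (b) and (c), the algorithm stops almost surely and*
$$\lim_{\delta\to0}\frac{\log(1/\delta)}{\mathbb E[\tau_\delta]}=c_m.$$

The proof is in Appendix A.4. Its starting point is that the forecast of a wrong DAG is always one of the alternatives in (3), however poorly its tables are estimated. So the optimal allocation earns information at rate at least $c_m$ against any sequence of challengers. Step 4 earns nearly as much as that allocation. Step 3 ensures that evidence against the random challengers is also evidence against every wrong DAG.

**Remark 1.** An asymptotic sample bound would not by itself establish efficiency, since an exponential computation can be spread over many rounds as $\delta\to0$. Part (b) bounds the expected total work after preprocessing by $O((nN\log N+K)(L+\Lambda)/c(\mathcal D^*))$. Here $\log H\le n\log n$. Also $p_0\ge p_{\min}^n$, where $p_{\min}$ is the smallest input table entry. So $\Lambda$ is polynomial in the length of the input.

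**Remark 2.** The number of samples also improves. The exact algorithm of Elahi et al. cannot stop before its statistic, a sum of empirical divergences, reaches $K(|\omega(\mathbf V)|-1)$. After $t$ rounds that statistic is at most $tn\log(1/p_0)$. It therefore always takes at least $K(2^n-1)/(n\log(1/p_0))$ samples.

**Remark 3.** For fixed $k$, we may let $\mathcal I$ contain all interventions on at most $k$ variables, since then $K\le(N+1)^k$. The algorithm is then asymptotically optimal among all designs with targets of that size, and no separating system has to be chosen.

## 6 An Example

We compare the guarantees on an explicit family. Let $\mathcal C$ be the undirected tree with centre $z$ and $r\ge4$ legs $z-a_i-a_i'$. Its class consists of the $2r+1$ rooted orientations.

Let $P$ be the binary tree model with uniform marginals in which $a_i$ agrees with $z$ with probability $(1+\gamma)/2$, and $a_i'$ agrees with $a_i$ with probability $1-\xi$. Here $0<\gamma\le1/2$ and $0<\xi\le1/16$. This distribution is faithful. Indeed, conditionally on any variables off a path, the path is a binary Markov chain with nonsingular transition matrices, so its ends are dependent.

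Take $m=\infty$ and the separating system $\mathcal S=\{\{a_1\},\dots,\{a_r\}\}$. Then $K=2r$ and $B=\log(1/\xi)$. The constant of the practical algorithm of Elahi et al. is

$$\underline c(\mathcal D^*)=\max_\alpha\min_{\mathbf S\in\mathcal S}\min_{\mathcal D}\sum_{s\in\omega(\mathbf S)}\alpha_s\mathrm{KL}(P_s^{\mathcal D^*}\|P_s^{\mathcal D}),$$

where $\mathcal D$ ranges over the DAGs whose cut at $\mathbf S$ differs from that of $\mathcal D^*$.

**Proposition 1.** *Let $\mathcal D^j$ be the DAG rooted at $a_j'$, for $1\le j\le r$.*

*(a) For every $j$, we have $c(\mathcal D^j)\ge B/4$ and $\underline c(\mathcal D^j)\le\gamma^2$. Hence $c/\underline c\to\infty$ as $\gamma\to0$.*

*(b) For every $\delta$-correct algorithm with $\delta\le1/4$, there is a $j$ such that, under $\mathcal D^j$,*
$$\mathbb E[\tau_\delta]\ge\frac{\Lambda}{128\log(eKH)\,c(\mathcal D^j)}.$$

*Proof.* (a) Under $do(a_j=0)$, the variable $a_j'$ is uniform in $\mathcal D^j$. Every other DAG contains $a_j\to a_j'$, and there $a_j'=0$ with probability $1-\xi$. By data processing,
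$$c(\mathcal D^j)\ge\tfrac12\log\frac1{4\xi(1-\xi)}\ge B/4.$$
For $i\ne j$, the DAG rooted at $a_i$ differs from $\mathcal D^j$ on the cut at $\{a_i\}$. By (1), either intervention on $a_i$ separates the two by the divergence $-\frac12\log(1-\gamma^2)\le\gamma^2$.

(b) Let $\mathcal D^0$ be rooted at $z$, and let $\mathbb P_j$ denote the law under $\mathcal D^j$. For $i\ne j$, the vertex $a_i$ has parent $z$ in both $\mathcal D^0$ and $\mathcal D^j$. By (1), the two models produce identically distributed histories until $a_j$ is targeted. With $T=\lfloor r/4\rfloor$, this gives
$$\mathbb P_j(\tau_\delta\le T,\psi=\mathcal D^j)\le\mathbb P_0(\tau_\delta\le T,\psi=\mathcal D^j)+\mathbb P_0(a_j\text{ is targeted by round }T).$$
The right sides sum over $j$ to at most $1+T\le r/2$. So for some $j$ the left side is at most $1/2$, and then $\mathbb P_j(\tau_\delta>T)\ge1/4$. It follows that $\mathbb E_j[\tau_\delta]\ge r/16=K/32$. By (a), this is at least $KB/(128\,c(\mathcal D^j))$. ∎

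On this family $\log(eKH)=O(\log n)$. So the term $88\Lambda/c$ in Theorem 2(b) is necessary there up to a factor $O(\log n)$.

## 7 Conclusion

The optimal sample complexity of fixed-confidence causal discovery in discrete models is attainable in polynomial time per sample, whether or not the observational distribution is known. The result assumes a known CPDAG and a positive distribution. Its running time is measured against explicit probability tables and an explicit list of interventions. We do not claim that the remainder terms are optimal in general, and we have not evaluated the algorithm empirically.

## A Supplementary Material

### A.1 Procedures on the Equivalence Class

*Proof of Lemma 2.* Process the blocks in order of increasing size. For each block $W$, store the two largest values, with multiplicity, of the total score of its vertices over $\mathcal O(W)$. A missing value is $-\infty$.

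For a fixed move, the best value uses the best value of every child. The second best uses the second value in exactly one child, chosen so that the loss is smallest. This takes $O(n)$ operations per move. The components of $\mathcal U$ are combined in the same way as children. Backtracking gives $\hat{\mathcal D}$. Since Lemma 1 is a bijection, the second value is $\max_{\mathcal D\ne\hat{\mathcal D}}f(\mathcal D)$.

For sampling, compute in the same order

$$\Xi(W)=\sum_{v:\,(W,v)\text{ a move}}e^{\lambda f_v(\mathbf A(W,v))}\prod_{W'\text{ a child of }(W,v)}\Xi(W').$$

Start from the components of $\mathcal U$ and visit blocks in a fixed depth-first order. In each block, choose a move with probability proportional to its term in this sum. The procedure makes $n$ choices. By Lemma 1, it outputs $\mathcal D$ with probability proportional to $e^{\lambda f(\mathcal D)}$.

The DAG $\hat{\mathcal D}$ corresponds to one sequence of choices, with conditional probabilities $\rho_1,\dots,\rho_n$. To exclude it, draw the position $j$ of the first deviation with probability proportional to $\rho_1\cdots\rho_{j-1}(1-\rho_j)$. Copy the first $j-1$ choices, draw the $j$th conditioned on being different, and continue without conditioning. ∎

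With $f=0$, the same recursion computes $H$.

**The tables for $m=\infty$.** Fix a component $W$ of $\mathcal U$ and a value $y$ of its common parent set $\mathsf{Pa}_{\mathcal C}$. Since $\mathcal C$ is a chain graph,
$$P(x_W\mid y)=\prod_{w\in W}P(x_w\mid x_{\mathsf{Pa}_{\mathcal D_0}(w)}).$$
Let $F_w$ consist of $w$ and its $\mathcal D_0$-parents in $W$. We compute $P(x_{F_w}\mid y)$ in topological order. If $F_w=\{w\}$, it is an input table. Otherwise the clique $F_w\setminus\{w\}$ lies in $F_{w'}$, where $w'$ is its last vertex. We then marginalize $P(x_{F_{w'}}\mid y)$ and multiply by the input table of $w$.

Every clique in $W$ lies in some $F_w$. So each table of Section 4.2 follows by marginalization and division. Every array involved has at most $N$ entries, counting all values of $y$.

### A.2 Proofs of Theorem 1 and Lemma 3

*Proof of Theorem 1.* We may assume $\mathbb E[\tau_\delta]<\infty$ and $\delta<1/4$. Let $n_s$ be the expected number of uses of $s$. Fix $\mathcal D\ne\mathcal D^*$ and $Q\in\mathcal P_m$, and let $\mathbb P'$ be the law under this model.

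By the chain rule, the divergence between the laws of the history up to $\min\{\tau_\delta,T\}$ is at most $\mathsf d=\sum_sn_s\mathrm{KL}(p_s\|\mu_s^{\mathcal D,Q})$. For $E_T=\{\tau_\delta\le T,\psi=\mathcal D^*\}$, the Bretagnolle–Huber inequality gives
$$\mathbb P(E_T^c)+\mathbb P'(E_T)\ge\tfrac12e^{-\mathsf d}.$$
As $T\to\infty$, the limit of the left side is at most $2\delta$. Hence $\mathsf d\ge\log(1/(4\delta))$. Now take the infimum over $(\mathcal D,Q)$ and use $\alpha_s=n_s/\mathbb E[\tau_\delta]$ in (3). ∎

*Proof of Lemma 3.* For finite $m$, the objective in (3) equals
$$\sum_s\alpha_s\mathrm{KL}(P_s^{\mathcal D^*}\|Q_s^{\mathcal D})+m\,\mathrm{KL}(P\|Q).$$
This is nondecreasing in $m$, and the choice $Q=P$ shows that $c_m\le c_\infty$.

Let $\alpha$ attain $c_\infty$, and let $\zeta>0$. By positivity, continuity and Pinsker's inequality, there is $\zeta'>0$ such that $\mathrm{KL}(P\|Q)\le\zeta'$ makes the first sum at least $c_\infty-\zeta$ for all $\mathcal D\ne\mathcal D^*$. Hence $c_m\ge\min\{c_\infty-\zeta,\,m\zeta'\}$, which gives both remaining claims. ∎

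### A.3 Supporting Lemmas for Theorem 2

#### A.3.1 Forecasts

**Lemma 4.** *For every history, every $s$ and all $\mathcal D,\mathcal D'\in[\mathcal C]$, we have on the common support*
$$\log\frac{p_s}{q^{\mathcal D}_{t,s}}\le B_t,\qquad\Big|\log\frac{q^{\mathcal D'}_{t,s}}{q^{\mathcal D}_{t,s}}\Big|\le B_t.$$
*Moreover, $\sum_{i\le t}\log p_{s_i}(o_i)-\ell_t(\mathcal D^*)\le R_t$.*

*Proof.* For $m=\infty$ we have $q^{\mathcal D^*}_{t,s}=p_s$, and the bounds follow from the last expression in (1).

Let $m<\infty$. Each forecast is a product of at most $bn$ factors in $[1/(bt+N),1]$. This gives the first two bounds.

For the third, both likelihoods factor over the rows of the tables of $\mathcal D^*$. Suppose first that the counts are refreshed after every sample. Consider a row with $a$ entries that is used $j\le bt$ times, with final counts $j_1,\dots,j_a$. The add-one rule gives the observed sequence the probability
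$$\binom{j+a-1}{a-1}^{-1}\binom{j}{j_1,\dots,j_a}^{-1}.$$
The first factor is at least $(j+1)^{-(a-1)}$. The second is at least the probability of that sequence under any fixed row. So the total loss in log-likelihood is at most $N\log(bt+1)$.

The algorithm refreshes counts only between rounds. If the count of an entry rises from $j$ to $j'$ during a round, that entry is used at most $b$ times. At each use, the refreshed prediction is at most $(j'+1)/(j+1)$ times the one actually made. These ratios telescope over the rounds, so the delay costs at most $b\log(bt+1)$ per entry. The total loss is at most $(b+1)N\log(bt+1)\le R_t$. ∎

#### A.3.2 Moments of Log-Likelihood Ratios

Comparisons of the following kind are standard (see Birgé and Massart, 1998).

**Lemma 5.** *Let $p$ and $q$ have the same finite support. Suppose $u=\log(p/q)\le B$, where $B\ge2$. Then*
$$\mathbb E_p[u^2]\le2B\,\mathrm{KL}(p\|q),\qquad\mathbb E_p[e^{-u/2}]\le1-\frac{\mathrm{KL}(p\|q)}{4B}.$$

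*Proof.* Let $\phi(u)=e^{-u}-1+u$ and $u^+=\max\{u,0\}$. We have $\mathbb E_p\phi(u)=\mathrm{KL}(p\|q)$ and $\mathbb E_p(1-e^{-u/2})^2=2-2\mathbb E_pe^{-u/2}$. Since $2+u^+\le2B$, it suffices to prove
$$u^2\le(2+u^+)\phi(u),\qquad\phi(u)\le(2+u^+)(1-e^{-u/2})^2.$$

For $u\le0$, the first inequality is $\phi(u)\ge u^2/2$. For $u\ge0$ it reads $(2+u)e^{-u}-2+u\ge0$. This function vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$.

For the second inequality, put $z=e^{-u/2}$. If $z\ge1$, the right side minus the left is $z^2-4z+3+2\log z$. This vanishes at $1$ and has derivative $2(z-1)^2/z\ge0$. If $z\le1$, the difference is $(1-z)(3-z)+2z(2-z)\log z$. Since $2z\log z\ge z^2-1$ on $(0,1]$, it is at least $(1-z)^3\ge0$. ∎

#### A.3.3 Exponential Weights

We use the second-order regret bound with decreasing learning rates (see Cesa-Bianchi and Lugosi, 2006).

**Lemma 6.** *Let $J$ be finite, let $\eta_1\ge\eta_2\ge\dots>0$, and let $g_t\in\mathbb R^J$ satisfy $\eta_tg_t(j)\le1$. Define probability vectors $w_t(j)\propto\exp(\eta_t\sum_{i<t}g_i(j))$. Then for all $T\ge1$ and $j\in J$,*
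$$\sum_{t\le T}g_t(j)\le\frac{\log|J|}{\eta_T}+\sum_{t\le T}\langle w_t,\ g_t+\eta_tg_t^2\rangle.$$

*Proof.* Let $\Phi_t(\eta)=\eta^{-1}\log\big(|J|^{-1}\sum_j\exp(\eta\sum_{i\le t}g_i(j))\big)$. Then $\Phi_0=0$, and $\Phi_t$ is nondecreasing in $\eta$ by the power mean inequality. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=\eta_t^{-1}\log\langle w_t,e^{\eta_tg_t}\rangle\le\langle w_t,\ g_t+\eta_tg_t^2\rangle.$$
Sum over $t$, using $\Phi_{t-1}(\eta_t)\le\Phi_{t-1}(\eta_{t-1})$. Finally, $\Phi_T(\eta_T)\ge\sum_{t\le T}g_t(j)-\log|J|/\eta_T$. ∎

### A.4 Proof of Theorem 2

For the analysis, let the sampling rule continue after $\tau_\delta$. Let $\mathcal F_t$ be generated by everything drawn or observed in the first $t$ rounds. Define

$$u_t(\mathcal D)=\log\frac{p_{s_t}(o_t)}{q^{\mathcal D}_{t,s_t}(o_t)},\qquad y_t(\mathcal D)=u_t(\mathcal D)-u_t(\mathcal D^*).$$

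Then $\sum_{i\le t}y_i(\mathcal D)=\ell_t(\mathcal D^*)-\ell_t(\mathcal D)$. By Lemma 4,

$$u_t(\mathcal D)\le B_t,\qquad|y_t(\mathcal D)|\le B_t,\qquad\sum_{i\le t}u_i(\mathcal D^*)\le R_t. \tag{4}$$

#### A.4.1 Accuracy and Running Time

We use the plug-in likelihood ratio martingale (see Wasserman et al., 2020). For each $\mathcal D$, the process $\exp(-\sum_{i\le t}u_i(\mathcal D))$ is a nonnegative martingale starting at $1$. If the algorithm returns $\mathcal D\ne\mathcal D^*$ after $t$ rounds, then (4) gives
$$-\sum_{i\le t}u_i(\mathcal D)\ge\beta_t-R_t=\log(H/\delta).$$
By Ville's inequality, this happens for some $t$ with probability at most $\delta/H$. A union bound over $\mathcal D$ proves $\delta$-correctness.

Steps 1–3 take $O(nN\log N)$ operations by Lemma 2. Updating the local scores and counts takes $O(bn)$ operations per move. The vector $\Gamma_{\hat{\mathcal D}_t}$ is located in $O(n^2)$ operations in a trie keyed by the leader's $n$ choices. Creating it and drawing $s_t$ take $O(K)$ operations. Since $n\le N$, this proves part (a).

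#### A.4.2 Expected Number of Samples

Write $c=c_m>0$ and $h=\log H$, and let $\alpha^*$ attain (3). Since $Q_t^{\mathcal D}\in\mathcal P_m$, every history satisfies

$$\sum_s\alpha_s^*\,\mathrm{KL}(p_s\|q^{\mathcal D}_{t,s})\ge c\qquad\text{for all }\mathcal D\ne\mathcal D^*. \tag{5}$$

In particular, $c\le B_1$ by Lemma 4.

Fix an integer $T\ge1$ and let $\sigma=\min\{\tau_\delta,T\}$. Then $\sigma\ge1$ and $\{t\le\sigma\}\in\mathcal F_{t-1}$. So in the expectation of a sum over $t\le\sigma$, each term may be replaced by its conditional mean given $\mathcal F_{t-1}$.

Put $\bar t=\mathbb E[\sigma]$, $\bar B=B_{\bar t}$ and $\bar R=R_{\bar t}$. The functions $B_t$, $R_t$, $B_t^2$ and $B_tR_t$ are nondecreasing and concave in $t$, because $bt+N\ge e$. By Jensen's inequality, their expectations at $\sigma$ are at most their values at $\bar t$.

Let $\chi_t=\mathbf 1\{\hat{\mathcal D}_t=\mathcal D^*\}$. For every $t$, let $\nu_t$ be the distribution on $[\mathcal C]\setminus\{\mathcal D^*\}$ proportional to $\exp(\lambda_t\ell_{t-1}(\mathcal D))$. It is the law of the challenger when $\chi_t=1$. Define

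$$d_t(s)=\sum_{\mathcal D\ne\mathcal D^*}\nu_t(\mathcal D)\,\mathrm{KL}(p_s\|q^{\mathcal D}_{t,s}),\qquad d_t^*(s)=\mathrm{KL}(p_s\|q^{\mathcal D^*}_{t,s}).$$

All of these are $\mathcal F_{t-1}$-measurable. Lemma 5 and the inequality $y_t(\mathcal D)^2\le2u_t(\mathcal D)^2+2u_t(\mathcal D^*)^2$ give

$$\begin{aligned}\mathbb E[\langle\nu_t,y_t\rangle\mid\mathcal F_{t-1},s_t=s]&=d_t(s)-d_t^*(s),\\ \mathbb E[\langle\nu_t,y_t^2\rangle\mid\mathcal F_{t-1},s_t=s]&\le4B_t\big(d_t(s)+d_t^*(s)\big).\end{aligned} \tag{6}$$

We will compare the nonnegative quantities

$$G=\mathbb E\sum_{t\le\sigma}\chi_t\langle w_t,d_t\rangle,\qquad G_{\max}=\max_s\mathbb E\sum_{t\le\sigma}\chi_td_t(s),\qquad\mathcal E=\mathbb E\sum_{t\le\sigma}\sum_sd_t^*(s).$$

**Step 1: the estimation error.** Since $\pi_t(s)\ge\varepsilon/K$, the last bound in (4) gives

$$\mathcal E\le\frac K\varepsilon\,\mathbb E\sum_{t\le\sigma}\langle\pi_t,d_t^*\rangle=\frac K\varepsilon\,\mathbb E\sum_{t\le\sigma}u_t(\mathcal D^*)\le\frac{K\bar R}\varepsilon. \tag{7}$$

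**Step 2: rounds with a wrong leader.** Let $\kappa_t=\varepsilon c/(4KB_t)$, which is nonincreasing. For $\mathcal D\ne\mathcal D^*$, inequality (5) and $\pi_t(s)\ge\varepsilon\alpha^*_s/K$ give $\sum_s\pi_t(s)\mathrm{KL}(p_s\|q^{\mathcal D}_{t,s})\ge\varepsilon c/K$. By Lemma 5, $\mathbb E[e^{-u_t(\mathcal D)/2}\mid\mathcal F_{t-1}]\le e^{-\kappa_t}$. Therefore
$$U_t=\frac1H\sum_{\mathcal D\ne\mathcal D^*}\exp\sum_{i\le t}\big(\kappa_i-u_i(\mathcal D)/2\big)$$
is a nonnegative supermartingale with $U_0\le1$. Let $Y=\max\{0,\sup_t\log U_t\}$. Ville's inequality gives $\mathbb P(Y>y)\le e^{-y}$, so $\mathbb E[Y^2]\le2$.

Suppose $1\le t<\sigma$ and $\hat{\mathcal D}_{t+1}=\mathcal D\ne\mathcal D^*$. Then $\sum_{i\le t}u_i(\mathcal D)\le\sum_{i\le t}u_i(\mathcal D^*)\le R_t$. Hence $Y\ge t\kappa_t-R_t/2-h$, which gives
$$ct\le\frac{4KB_\sigma}{\varepsilon}\,(Y+h+R_\sigma/2).$$
The number of rounds up to $\sigma$ with a wrong leader is at most one more than the largest such $t$, or at most one if there is no such $t$. By Cauchy–Schwarz, $\mathbb E[B_\sigma Y]\le\sqrt2\,\bar B$. Using also $c\le\bar B$, we obtain

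$$c\,\mathbb E\sum_{t\le\sigma}(1-\chi_t)\le\bar B+\frac{4K\bar B}\varepsilon\big(\sqrt2+h+\bar R/2\big). \tag{8}$$

**Step 3: an upper bound on $G$.** Let $Z_t=\min_{\mathcal D\ne\mathcal D^*}\sum_{i\le t}y_i(\mathcal D)$. We have $Z_{\sigma-1}<\beta_{\sigma-1}$, since otherwise the algorithm would have stopped after $\sigma-1$ rounds. By (4), $Z_\sigma\le\beta_\sigma+B_\sigma$.

Apply Lemma 6 on $[\mathcal C]\setminus\{\mathcal D^*\}$ with gains $-y_t$ and rates $\lambda_t$. Its hypothesis holds because $\lambda_t|y_t|\le\varepsilon/4$, and its weights are $\nu_t$. On every sample path it gives
$$\sum_{t\le\sigma}\langle\nu_t,\ y_t-\lambda_ty_t^2\rangle\le Z_\sigma+\frac h{\lambda_\sigma}\le\beta_\sigma+B_\sigma+\frac{4hB_\sigma}\varepsilon.$$
By (6), the conditional mean of the $t$th term on the left is at least
$$\langle\pi_t,\ (1-\varepsilon)d_t-(1+\varepsilon)d_t^*\rangle\ge(1-\varepsilon)^2\chi_t\langle w_t,d_t\rangle-2\sum_sd_t^*(s).$$
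Taking expectations yields

$$(1-\varepsilon)^2G\le L+h+\bar R+\bar B+\frac{4h\bar B}\varepsilon+2\mathcal E. \tag{9}$$

**Step 4: a lower bound on $G$.** Let
$$g_t(s)=\chi_t\,\mathbf 1\{s_t=s\}\,y_t(\mathcal D'_t)/\pi_t(s).$$
At the start of round $t$ we have $\Gamma_{\mathcal D^*}=\sum_{i<t}g_i$. Also $\eta_t|g_t(s)|\le1/8$, so Lemma 6 applies on $\mathcal I$. Its weights agree with the algorithm's $w_t$ when $\chi_t=1$, and the gains vanish when $\chi_t=0$. Thus for every $s$,
$$\sum_{t\le\sigma}g_t(s)\le\frac{8KB_\sigma\log K}\varepsilon+\sum_{t\le\sigma}\langle w_t,\ g_t+\eta_tg_t^2\rangle.$$

Given $\mathcal F_{t-1}$, the challenger is independent of $(s_t,o_t)$. So (6) and $w_t\le2\pi_t$ imply
$$\mathbb E[g_t(s)\mid\mathcal F_{t-1}]=\chi_t\big(d_t(s)-d_t^*(s)\big),$$
$$\mathbb E[\eta_t\langle w_t,g_t^2\rangle\mid\mathcal F_{t-1}]\le\chi_t\,\frac\varepsilon K\sum_{s}\big(d_t(s)+d_t^*(s)\big).$$
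Take expectations for the action that attains $G_{\max}$. This gives
$$G_{\max}-\mathcal E\le\frac{8K\bar B\log K}\varepsilon+G+\varepsilon G_{\max}+\mathcal E.$$
By (5), $\langle\alpha^*,d_t\rangle\ge c$ in every round, so $G_{\max}\ge c\,\mathbb E\sum_{t\le\sigma}\chi_t$. Therefore

$$(1-\varepsilon)\,c\,\mathbb E\sum_{t\le\sigma}\chi_t\le G+2\mathcal E+\frac{8K\bar B\log K}\varepsilon. \tag{10}$$

**Step 5: combining the bounds.** Multiply (10) by $(1-\varepsilon)^2$, substitute (9) and (7), and add (8). Since $\bar B\ge2$ and $K/\varepsilon\ge1$,
$$(1-\varepsilon)^3c\,\bar t\le L+\frac{K\bar B}\varepsilon\big(8+9h+8\log K+5\bar R\big)\le L+\frac{9\bar\Lambda}\varepsilon,$$
where $\bar\Lambda=K\bar B(\log(eKH)+\bar R)$. For $\varepsilon\le1/4$ we have $(1-\varepsilon)^{-3}\le1+6\varepsilon$ and $9(1-\varepsilon)^{-3}\le22$. Hence

$$c\,\bar t\le L+6\varepsilon L+22\bar\Lambda/\varepsilon. \tag{11}$$

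The choice of $\varepsilon$ gives $6\varepsilon L\le12\sqrt{\Lambda L}$ and $22\Lambda/\varepsilon\le11\sqrt{\Lambda L}+88\Lambda$.

If $m=\infty$, then $\bar\Lambda=\Lambda$, and (11) becomes $c\,\bar t\le L+\varrho$.

If $m<\infty$, put $x=b\bar t+N$. Then $\log x\ge1$ and $\bar\Lambda\le\Lambda\log^2x$, so (11) gives $c\,\bar t\le L+\varrho\log^2x$. With $M=N+b(L+\varrho)/c$, it follows that $x\le M\log^2x\le3M\sqrt x$. Hence $\log x\le2\log(3M)$, and
$$c\,\bar t\le L+4\varrho\log^2(3M).$$

Neither bound depends on $T$. Letting $T\to\infty$ proves (b) and (c) by monotone convergence, and shows that $\tau_\delta$ is almost surely finite. For a fixed instance, $\varrho=O(\sqrt L)$ as $\delta\to0$. Both upper bounds are therefore $(1+o(1))L/c_m$, and Theorem 1 gives the stated limit. ∎
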